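# How many dialects does it take to reproduce a linguistic population?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Komarova and Niyogi, one association matrix governs both how an agent speaks and how it understands. The average behavior of a population of such agents need not come from any single matrix. We ask how many matrices are needed. We prove that every population is reproduced to within $\varepsilon$ by $O(1/\varepsilon^2)$ equally frequent languages. The error is measured in total variation, simultaneously for every meaning expressed and every signal interpreted. The bound is independent of the numbers of agents, signals and meanings, and it holds for infinite languages. We also prove that the order $1/\varepsilon^2$ is optimal, even if we only wish to preserve mutual intelligibility with outsiders. For $n$ signals and $n$ meanings, the worst-case number of dialects is $\Theta(\min\{n^2,1/\varepsilon^2\})$. In general the dialects cannot be chosen among the members of the population. We construct them by combining packings of branchings with a form of the Kadison–Singer theorem.

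*Keywords:* Linguistic agents; Self-consistency; Compatible conditional distributions; Sparse approximation; Branchings; Matrix discrepancy

## 1. Introduction

Consider a visitor to a large community of linguistic agents. The visitor can find out how a randomly chosen member expresses a given meaning, and how a randomly chosen member interprets a given signal. We would like to describe what the visitor finds by a small number of idealized speakers.

Komarova and Niyogi [9] define a language as a probability measure on signal–meaning pairs. Production and comprehension are its two families of conditional distributions, and an agent of this kind is called *self-consistent*. They point out that averaging over a population can destroy self-consistency [9, Section 1.2.1]. One idealized speaker is therefore not enough, and three questions arise:

- Does a bounded number of speakers suffice, however large and diverse the community and its vocabulary?
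- How does this number depend on the required accuracy?
- Can the speakers be found among the members of the community?

We answer the first question in Section 3 and the second in Section 4. The answer to the third is negative (Example 2.4).

### 1.1. The role of self-consistency

If encoding and decoding were independent faculties, a single agent could adopt the average encoder and the average decoder, and there would be nothing to ask. The question also disappears if we only record speech, or only record comprehension, since a single language can match either one alone.

The difficulty comes from tying the two modes to one matrix. An agent who is to use a signal for a meaning, without interpreting it as that meaning, must give the signal a much larger total weight than the meaning. Requirements of this kind cannot hold around a loop. A population can sustain loops because different members break them in different places. We need to break all loops with few agents, while making sure that no signal or meaning bears more than a small share of the breaks.

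### 1.2. Main results in the context of previous work

#### 1.2.1. How many dialects are sufficient?

Whether two families of conditional distributions come from one joint distribution is the compatibility problem of statistics [2]. Work on incompatible families looks for a single joint distribution that fits them as well as possible, see [10]. Here we allow $k$ joint distributions and average their conditionals.

The best bounds we know of for this problem come from general convexity. With $n$ signals and $n$ meanings, Carathéodory's theorem gives an exact representation by $O(n^2)$ languages. The sampling method of Althöfer [1], used for games in [12], gives accuracy $\varepsilon$ with $O(n/\varepsilon^2)$ languages. Both methods select members of the population, and neither gives a bound for infinite languages. We remove the dependence on $n$:

- For every population and every $k$, there are $k$ languages whose average production and comprehension are within $3500/\sqrt k$ of those of the population, in total variation, at every meaning and every signal (Theorem 3.1).

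The proof uses the branching theorems of Edmonds [3] and of Kamiyama, Katoh and Takizawa [7], polymatroid intersection [4], and the strengthening by Kyng, Luh and Song [11] of the theorem of Marcus, Spielman and Srivastava [13].

#### 1.2.2. How many dialects are necessary?

A language has about $n^2$ parameters and the behavior of a population has about $2n^2$. One might therefore expect two or three dialects to be enough. We show the following:

- For every $k$, there is a population such that every system of $k$ dialects, with any frequencies, misrepresents its intelligibility with some outsider, in some world, by at least $1/(210\sqrt k)$ (Theorem 4.1).
- Exact representation can require $(n-2)^2$ dialects.

Together, the bounds determine the worst-case number of dialects up to an absolute constant for all $n$ and $\varepsilon$ (Corollary 4.3). We have not tried to optimize the constants.

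Section 2 introduces the basic notions, Sections 3 and 4 prove the two bounds, and Section 5 gives consequences for learning and evolution. Infinite matrices are treated in Appendix A.

## 2. Populations of linguistic systems

### 2.1. Basic notions

Let $\mathcal S$ and $\mathcal M$ be disjoint, nonempty, finite or countable sets of signals and meanings. We call the elements of $V=\mathcal S\cup\mathcal M$ *vertices*. A *language* is a probability measure $\mu$ on $\mathcal S\times\mathcal M$. We write $\mu(u,v)=\mu(v,u)$ for the mass of a pair and $\mu(u)$ for the marginal at $u$. All marginals are assumed positive, so that an agent responds to every signal and every meaning.

It is convenient to keep the encoder and the decoder in a single $V\times V$ matrix,
$$x^\mu_{uv}=\mu(u,v)/\mu(u).$$
Thus $x^\mu_{ms}=\mu(s|m)$ and $x^\mu_{sm}=\mu(m|s)$. More generally, a *behavior* is a stochastic matrix on $V$ whose positive entries all join a signal and a meaning. For any nonnegative matrix $x$, we write $x_u$ for row $u$, $x_u(A)$ for its sum over $A$, and $|x_u|$ for its total. A positive entry $x_{uv}$ is an *arc* $u\to v$.

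A *population* is a probability distribution on languages. We identify it with its average behavior $x=\mathbb E\,x^\mu$. It has *$k$ dialects* if the distribution is supported on at most $k$ languages.

The upper bound will use only one property of populations.

**Lemma 2.1.** *Every population satisfies*
$$\sum_{\{u,v\}\subseteq W}\max(x_{uv},x_{vu})\le |W|-1\qquad\text{for all finite nonempty }W\subseteq V. \tag{1}$$

**Proof.** By convexity it suffices to consider one language $\mu$. Order $W$ by nondecreasing marginal. For each pair, the maximum is attained in the row of the earlier vertex. Each row contributes at most 1, and the last row contributes nothing. □

### 2.2. Loop-free matrices

Let $y$ be a nonnegative matrix with zero diagonal and row sums at most 1. A pair $\{u,v\}$ is *mutual* if $u\to v$ is the only arc leaving $u$ and $v\to u$ is the only arc leaving $v$. We call $y$ *loop-free* if every directed cycle is a mutual pair and only finitely many vertices are reachable from each vertex.

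Finite loop-free 0–1 matrices correspond to the matching forests of Giles [5]. The next lemma extends the construction by powers of a small parameter in [9, Section 3.1.2].

**Lemma 2.2.** *Let $y$ be loop-free, with all arcs between $\mathcal S$ and $\mathcal M$. For every $0<\eta<1$ there is a language $\nu$ with $x^\nu\ge(1-\eta)y$ entrywise.*

**Proof.** Rescale the nonzero rows to have sum 1, and let $Z$ be the set of vertices with zero rows. We fill these rows as follows.

Suppose that there is a mutual pair $\{s_0,m_0\}$, or that $Z$ contains a signal $s_0$ and a meaning $m_0$. Send all signals of $Z$ to $m_0$ and all meanings of $Z$ to $s_0$.

Otherwise $y$ is acyclic and, by symmetry, we may assume $Z\subseteq\mathcal S$. Choose a meaning $m_0$ from which no other meaning is reachable. All its successors lie in $Z$. Send all of $Z$ to $m_0$.

In either case we obtain a behavior $\hat y\ge y$ in which each vertex reaches finitely many others. Every cycle lies in a *star*, by which we mean a center together with its successors, each of which points only to the center. A mutual pair is a star with one leaf. Call the vertices outside the stars *transient*.

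Say that a finite measure $\nu$ on pairs is *good* if there are numbers $b_u\ge0$ with
$$\nu(u,w)\ge b_u\hat y_{uw},\qquad \nu(u)\le(1+\eta)b_u\qquad\text{for all }u,w.$$
Fix a vertex $v$. For transient $u$, put $b_u=\sum_{j\ge0}\eta^{-j}(\hat y^j)_{vu}$ and give each pair $\{u,w\}$ with $u\to w$ the mass $b_u\hat y_{uw}$. The sums are finite, and the arcs entering a transient vertex $u$ bring it mass at most $\eta b_u$.

On each star reachable from $v$, with center $c$, put $b_c=B$ and $b_w=\nu(c,w)=B\hat y_{cw}$ for every leaf $w$. On the other stars put $b=0$. For large $B$ the resulting measure is good, and $b_v>0$.

Now take a combination of these measures over all $v$, with positive coefficients and total mass 1. It is good, with all $b_u>0$. Hence $x^\nu\ge\hat y/(1+\eta)\ge(1-\eta)y$. □

### 2.3. Communicability and the distance between populations

A *world* is a probability distribution $\sigma$ on meanings. The communicability function of [9] is
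$$F_\sigma(x,x')=\frac12\sum_m\sigma_m\sum_s\big(x_{ms}x'_{sm}+x'_{ms}x_{sm}\big).$$
We compare behaviors in two ways:
$$\Delta(x,x')=\sup_{u\in V}\ \frac12\sum_v|x_{uv}-x'_{uv}|,\qquad d(x,x')=\sup_{\sigma,\nu}\big|F_\sigma(x^\nu,x)-F_\sigma(x^\nu,x')\big|.$$
The first compares the responses to each signal and meaning. The second is the largest difference in intelligibility that a self-consistent outsider can experience.

**Lemma 2.3.** *For any two behaviors, $d\le\Delta$. If $|\mathcal M|\ge2$, then for all $s$, $m$ and $A\subseteq\mathcal S$,*
$$|x_{sm}-x'_{sm}|\le2d,\qquad |x_m(A)-x'_m(A)|\le 2d. \tag{2}$$

**Proof.** The quantity $F_\sigma(x^\nu,x)$ is an average of expectations of $[0,1]$-valued functions under rows of $x$. This gives $d\le\Delta$.

For (2), concentrate $\sigma$ on $m$. Let the outsider express every meaning by $s$, interpret the signals of $A$ as $m$, and interpret all other signals as a fixed second meaning. This behavior is loop-free, so by Lemma 2.2 it is a limit of languages in the distance $\Delta$. Therefore
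$$\big|x_m(A)-x'_m(A)+x_{sm}-x'_{sm}\big|\le2d.$$
Taking $A=\emptyset$ gives the first inequality. Comparing $A$ with its complement gives the second. □

We shall prove the upper bound for $\Delta$ and the lower bound for $d$, so both hold for either distance.

**Example 2.4.** Take $N$ equally frequent agents, two meanings, and one signal for each subset $A\subseteq\{1,\dots,N\}$. Agent $i$ associates $A$ only with the first meaning if $i\in A$, and only with the second otherwise. Select any $k$ agents, with any weights, and let $A$ be the selected set. They all interpret $A$ as the first meaning, whereas the population does so with probability $k/N$. By (2), $d\ge(1-k/N)/2$. Thus selecting members cannot give a bound independent of the size of the system.

## 3. Reproducing a population with few dialects

Our main result is the following.

**Theorem 3.1.** *For every population $x$, on finite or countable sets of signals and meanings, and every $k\ge1$, there are languages $\nu_1,\dots,\nu_k$ such that*
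$$\Delta\Big(x,\ \frac1k\sum_{i=1}^k x^{\nu_i}\Big)\le\frac{3500}{\sqrt k}.$$

### 3.1. The case of finite languages

In view of Lemma 2.2, we need to fit $k$ loop-free matrices under $kx$, leaving little of any row uncovered. The distinction between signals and meanings plays no role in this task.

**Proposition 3.2.** *Let $x$ be a nonnegative matrix on a finite set $V$, with zero diagonal and row sums at most 1, that satisfies (1). For every $k$ there are loop-free matrices $y^1,\dots,y^k$ with*
$$\sum_i y^i\le kx,\qquad \sum_i|y^i_u|\ge k|x_u|-3434\sqrt k\quad\text{for all }u. \tag{3}$$

The proof has two ingredients:

(a) The integer part of $kx$ splits exactly into $k$ loop-free 0–1 matrices, whose empty rows can be spread evenly.

(b) The fractional part can be put into the empty rows without creating loops, provided that a few rows are erased. The erasures can be shared among the vertices.

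#### 3.1.1. Splitting the integer part

In a finite directed multigraph, let $\rho(W)$ be the number of arcs leaving $W$. A *branching* is an acyclic set of arcs with at most one arc leaving each vertex. Its *roots* are the vertices with no leaving arc. Functions on vertices are extended to sets by summation. We use two known results.

**Packing theorem** [3,7]. *Let $k_1,\dots,k_J$ be positive integers and $c_1,\dots,c_J$ nonnegative integer functions on the vertices. Suppose that*
$$\rho(W)\ge\sum_j\max\{0,\,k_j-c_j(W)\}\quad\text{for all nonempty }W.$$
*Then there are arc-disjoint branchings, $k_j$ of them of type $j$, such that each vertex $u$ is a root of at most $c_j(u)$ branchings of type $j$.*

To obtain this form from [7] (see also [6, Theorem 3], with arcs reversed), add a sink for each $j$, with $c_j(u)$ arcs to it from $u$, and ask for $k_j$ in-trees rooted at that sink. The hypothesis implies that every original vertex reaches every sink, and it gives the cut condition of that theorem.

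**Integrality theorem** [4]. *Let $g_1$ be supermodular and $g_2$ submodular, both integer-valued, on the subsets of a finite set. Consider the constraints $g_1(W)\le n(W)\le g_2(W)$ for all nonempty $W$, together with integer bounds on the coordinates of the vector $n$. If there is a real solution, then there is an integer solution.*

This is a case of the integrality of the intersection of two generalized polymatroids.

**Lemma 3.3.** *Let $1\le q<r$ be integers. Let $a$ be a nonnegative integer matrix with zero diagonal and row sums at most $r$, such that $a/r$ satisfies (1). Put $\ell_u=r-|a_u|$. Then $a=f^1+\dots+f^r$, where the $f^i$ are loop-free 0–1 matrices and each row $u$ is zero in at most $\lceil q\ell_u/r\rceil$ of $f^1,\dots,f^q$.*

**Proof.** Regard $a$ as a multigraph. We first decide how often each pair is to be mutual. For integers $0\le t_{uv}=t_{vu}\le\min(a_{uv},a_{vu})$, let $t(W)$ be their sum over the unordered pairs in $W$, and put
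$$g(W)=\ell(W)+\rho(W)+t(W)=r|W|-\sum_{\{u,v\}\subseteq W}(a_{uv}+a_{vu}-t_{uv}).$$
The function $g$ is submodular. For the largest choice of $t$, the hypothesis says that $g(W)\ge r$ for all nonempty $W$. Choose $t$ minimal with this property.

Call a nonempty set $W$ *tight* if $g(W)=r$. Singletons are tight, and by submodularity so is the union of two intersecting tight sets. The maximal tight sets therefore partition $V$; we call them *blocks*. By minimality, every pair with $t_{uv}>0$ lies in a block.

*Arcs between blocks.* Contract each block $U$, and put $c(U)=\ell(U)+t(U)=r-\rho(U)$. Every nonempty set $W$ of blocks satisfies $c(W)+\rho(W)\ge r$. Consequently the system
$$q-\rho(W)\le n(W)\le c(W)+\rho(W)-(r-q),\qquad 0\le n(U)\le\lceil qc(U)/r\rceil$$
has the real solution $n=qc/r$. Since $\rho$ is submodular, it has an integer solution $n$.

The three inequalities on $W$ give the hypothesis of the packing theorem with $(k_1,c_1)=(q,n)$ and $(k_2,c_2)=(r-q,c-n)$. We obtain $r$ arc-disjoint branchings of the contracted graph, and number them so that type 1 comes first. Only $r-c(U)$ arcs leave $U$. Hence all these arcs are used, and $U$ is a root exactly $c(U)$ times, of which $n(U)$ are among the first $q$.

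For each block $U$, prepare $\ell_u$ labels "$u$ is empty" for each $u\in U$, and $t_{uv}$ labels "$\{u,v\}$ is mutual" for each pair in $U$. Assign these $c(U)$ labels bijectively to the indices at which $U$ is a root. The ceiling of a sum is at most the sum of the ceilings. We can therefore arrange that a label of multiplicity $h$ occurs at most $\lceil qh/r\rceil$ times among the first $q$ indices.

*Arcs inside a block.* Fix $U$. For each index $i$, let $R_i\subseteq U$ consist of the tail of the arc leaving $U$ in branching $i$, or else of the one or two vertices in the label of $i$. Consider the multigraph on $U$ with multiplicities $a_{uv}-t_{uv}$, and let $\rho'$ count its leaving arcs. For nonempty $W\subseteq U$,
$$\rho'(W)+\#\{i:R_i\cap W\ne\emptyset\}=\ell(W)+\rho(W)+t(W)\ge r. \tag{4}$$
Indeed, a mutual label with exactly one vertex in $W$ removes one arc from the first term and adds one index to the second.

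The packing theorem, with $k_i=1$ and $c_i$ the indicator of $R_i$, gives arc-disjoint branchings on $U$ whose root sets are contained in the $R_i$. For singletons, (4) is an equality. Hence all arcs are used and the root sets are exactly the $R_i$.

Let $f^i$ consist of the $i$th branching between blocks, the $i$th branchings inside the blocks, and both arcs of each mutual label assigned to $i$. These matrices sum to $a$, and their only cycles are the labeled mutual pairs. Row $u$ is zero exactly when the label "$u$ is empty" is used. □

#### 3.1.2. Traps and how to break them

Fix an integer $q\ge1$. A *trap* of a stochastic matrix $p$ on $V$ is a nonempty set $W$ such that $p_u(V\setminus W)<1/(4q)$ for every $u\in W$. Traps will be the only obstacle to our construction. The next lemma is where the dependence on $|V|$ disappears.

**Lemma 3.4.** *Let $p^1,\dots,p^q$ be stochastic matrices on a finite set $V$, with all entries at most $1/(1024q)$. There are sets $Z_1,\dots,Z_q\subseteq V$ such that $Z_i$ meets every trap of $p^i$, and every vertex belongs to at most 257 of the sets.*

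We weight vertices by stationary distributions, as is done for majority colorings of digraphs in [8], and apply the following result.

**Discrepancy theorem** [11, Theorem 1.4]. *Let $\xi_j$ be finitely many independent real random variables with finite supports, and let $w_j$ be vectors in a Euclidean space. Put $\tau^2=\|\sum_j\operatorname{Var}(\xi_j)(w_jw_j^{\mathsf T})^2\|$, in operator norm. Some outcome satisfies*
$$\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\,w_jw_j^{\mathsf T}\Big\|\le4\tau.$$

**Proof of Lemma 3.4.** The hypothesis implies $|V|\ge1024q$. Mixing each $p^i$ with a sufficiently small amount of the uniform matrix preserves the bound on the entries, and every trap remains a trap. We may thus assume that $p^i$ has a positive stationary distribution $\pi^i$.

Omitting the index $i$ for the moment, define vectors $h_v\in\mathbb R^V$ by
$$h_v(u)=\sqrt{\pi_u/\pi_v}\;p_{uv}.$$
Stationarity gives $\|h_v\|^2\le1/(1024q)$. By Cauchy–Schwarz and stationarity, $\langle h_v,\psi\rangle^2\le\sum_up_{uv}\psi(u)^2$ for every $\psi$. Summing over $v$, we obtain $\sum_vh_vh_v^{\mathsf T}\preceq I$.

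Take the direct sum of $q+1$ copies of $\mathbb R^V$, numbered $0,\dots,q$. Let $w_{iv}$ have the component $\sqrt q\,h^i_v$ in copy $i$, the component $e_v/32$ in copy 0, and zero elsewhere. Here $e_v$ is a coordinate vector; copy 0 will count how often $v$ is chosen. Using $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ for the second bound, we have
$$\|w_{iv}\|^2\le\frac1{512},\qquad\frac1q\sum_{i,v}w_{iv}w_{iv}^{\mathsf T}\preceq2I.$$
Let the $\xi_{iv}$ be independent 0–1 variables of mean $1/q$. Then $\tau^2\le1/256$. The discrepancy theorem yields sets $Z_i=\{v:\xi_{iv}=1\}$ with
$$\Big\|\sum_i\sum_{v\in Z_i}w_{iv}w_{iv}^{\mathsf T}-\frac1q\sum_{i,v}w_{iv}w_{iv}^{\mathsf T}\Big\|\le\frac14. \tag{5}$$
The diagonal entry at $v$ in copy 0 equals $(\#\{i:v\in Z_i\}-1)/1024$. Hence $v$ belongs to at most 257 sets.

Now let $W$ be a trap of $p=p^i$, and put $\gamma_v=\sum_{u\in W}\pi_up_{uv}\le\pi_v$. Test (5) on the vector in copy $i$ that equals $\sqrt{\pi_u}$ for $u\in W$ and vanishes elsewhere. Its squared norm is $\pi(W)$, and its inner product with $h_v$ is $\gamma_v/\sqrt{\pi_v}$. Since $\gamma(W)\ge\frac34\pi(W)$, we get
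$$q\sum_{v\in Z_i}\frac{\gamma_v^2}{\pi_v}\ \ge\ \sum_v\frac{\gamma_v^2}{\pi_v}-\frac{\pi(W)}4\ \ge\ \frac{\gamma(W)^2}{\pi(W)}-\frac{\pi(W)}4\ \ge\ \frac5{16}\pi(W).$$
If $Z_i$ missed $W$, the left side would be at most $q\,\gamma(V\setminus W)<\pi(W)/4$, a contradiction. □

#### 3.1.3. Constructing the matrices $y^i$

Let $x$ be as in Proposition 3.2. Add a vertex $*$ with a zero row, and put $x_{u*}=1-|x_u|$ for the other vertices. Condition (1) still holds: if $*\in W$, the rows indexed by $W$ have total mass $|W|-1$. During the construction, $V$ includes $*$.

Start with $r=k$, $a=\lfloor kx\rfloor$ and $z=kx-a$. We build the $y^i$ in batches, where $r$ is the number of matrices still to be built. With $\ell_u=r-|a_u|$, the following conditions hold initially and will be maintained:

(i) $a$ is a nonnegative integer matrix with row sums at most $r$, and $a/r$ satisfies (1);

(ii) the entries of $z$ lie in $[0,1]$, and $\ell_u\le|z_u|$ for $u\ne*$;

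(iii) the sum of $a$, $z$ and the matrices already built is at most $kx$.

When $r<9$, take the remaining matrices to be zero and stop. Otherwise put $q=\lfloor\sqrt r/3\rfloor$ and take $f^1,\dots,f^r$ from Lemma 3.3. We convert the first $q$ of them into the next batch, which we denote by $y^1,\dots,y^q$.

Call $u$ *free in $f^i$* if $f^i_u=0$, and let $n_u$ count the indices $i\le q$ for which this happens. Call $u$ *active* if $|z_u|\ge342\sqrt k$. An active vertex has $|z_u|\ge1024q$, and therefore
$$n_u\le\frac{q\ell_u}r+1\le\frac{|z_u|}{9q}+\frac{|z_u|}{1024q}\le\frac{|z_u|}{4q}. \tag{6}$$

*Choosing the rows to erase.* Following $f^i$ from a vertex $v$, we arrive at a mutual pair or at a free vertex. Let $V_i$ be the set of those $v$ for which we arrive at an active free vertex, and denote that vertex by $\varphi_i(v)$. Define
$$p^i_v=z_{\varphi_i(v)}\big/\big|z_{\varphi_i(v)}\big|\qquad(v\in V_i),$$
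and let the other rows of $p^i$ be uniform. If there is an active vertex, then $|V|\ge1024q$ and all entries of the $p^i$ are at most $1/(1024q)$. In this case take $Z_1,\dots,Z_q$ from Lemma 3.4. If there is no active vertex, all $V_i$ are empty and we take $Z_i=\emptyset$.

*Filling the rows.* Fix $i\le q$. Set $y^i_u=0$ for $u\in Z_i$, and $y^i_u=f^i_u$ for $u\notin V_i\cup Z_i$. Let $P$ be the set of vertices whose rows have been defined so far. Enlarge $P$, one vertex at a time, by either of two rules:

1. If $u\notin P$ is not free and its successor in $f^i$ lies in $P$, set $y^i_u=f^i_u$.
2. If $u\notin P$ is free and $z_u(P)\ge|z_u|/(4q)$, let $y^i_u$ be the restriction of $z_u$ to $P$, normalized to have sum 1.

A free vertex outside $P$ belongs to $V_i$, so it is active and rule 2 is well defined.

We claim that every row is eventually defined. Suppose that the process stops with $W=V\setminus P$ nonempty. Then $W\subseteq V_i\setminus Z_i$. Since rule 1 does not apply, $\varphi_i(v)\in W$ for every $v\in W$. Since rule 2 does not apply to $\varphi_i(v)$, we have $p^i_v(V\setminus W)<1/(4q)$. Thus $W$ is a trap that misses $Z_i$, which is impossible.

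The matrix $y^i$ is loop-free. Indeed, no arc leaves the initial set $P$, and on that set $y^i\le f^i$. Every later vertex points only to vertices added before it.

*Updating.* The same $z$ is used throughout the batch. By (6), a row produced by rule 2 satisfies
$$y^i_{uv}\le\frac{4q\,z_{uv}}{|z_u|}\le\frac{z_{uv}}{n_u}.$$
At the end of the batch we may therefore subtract all these rows from $z$, and $z$ stays nonnegative. Replace $a$ by $f^{q+1}+\dots+f^r$, and $r$ by $r-q$.

Condition (iii) is preserved. So is (ii), because $\ell_u$ decreases by exactly $n_u$ and $|z_u|$ decreases by at most $n_u$. For (i), note that the underlying simple graph of each $f^j$ is a forest: with out-degrees at most 1, an undirected cycle of length at least 3 would be a directed cycle. Hence each $f^j$ satisfies (1), and so does their average.

#### 3.1.4. Proof of Proposition 3.2

Every row of the matrices we have built has sum 0 or 1. Fix $u\ne*$. Its row can be zero for three reasons.

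First, $u$ may belong to $Z_i$. This happens at most 257 times per batch. Since $q\ge\sqrt r/6$, each batch decreases $\sqrt r$ by at least $q/(2\sqrt r)\ge1/12$. There are thus at most $12\sqrt k$ batches.

Second, $u$ may be free and inactive. At the start of the first batch in which $u$ is inactive, (ii) gives $\ell_u<342\sqrt k$. Each subsequent occasion on which $u$ is free decreases $\ell_u$ by 1, and $\ell_u$ stays nonnegative. So there are fewer than $342\sqrt k$ such occasions.

Third, at most 8 matrices were set to zero at the end.

Altogether, row $u$ is zero at most $(3084+342+8)\sqrt k=3434\sqrt k$ times. Finally, delete the vertex $*$. By (iii), this removes mass at most $kx_{u*}$ from the rows at $u$, and (3) follows. □

### 3.2. General languages

In Appendix A we show that Proposition 3.2 holds for countable $V$, with $3434\sqrt k+2$ in place of $3434\sqrt k$.

**Proof of Theorem 3.1.** By Lemma 2.1, we may apply this statement to the population $x$. Put $\bar y=\frac1k\sum_iy^i$. Since $y^i\le kx$, all arcs join signals and meanings. Lemma 2.2 gives languages $\nu_i$ whose average behavior $x'$ satisfies $x'\ge(1-\eta)\bar y$.

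The probability vectors $x_u$ and $x'_u$ both dominate $(1-\eta)\bar y_u$. Their total variation distance is therefore at most
$$1-(1-\eta)|\bar y_u|\le\eta+\frac{3434\sqrt k+2}{k}.$$
For small $\eta$ this is less than $3500/\sqrt k$. □

**Remark 3.5.** Let $x$ be any behavior with entries at most $\delta\le1$, with no relation assumed between its encoder and decoder. The left side of (1) is at most $\min\{\delta\binom{|W|}2,|W|\}$, so $(1-\delta/2)x$ satisfies (1). The same proof places $x$ within $\delta/2+3500/\sqrt k$ of a population with $k$ dialects.

## 4. The number of dialects that are necessary

We now show that the rate in Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Let $D\ge1$ be an integer, let $|\mathcal S|,|\mathcal M|\ge D+2$, and let $\eta>0$. There is a population $x$ of $D^2$ agents such that, for every $k$ and every population $x'$ with $k$ dialects,*
$$d(x,x')\ge\frac{1-k/D^2}{52D}-\eta.$$

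For $D=\lceil\sqrt{2k}\rceil\le2\sqrt k$ and small $\eta$, the right side exceeds $1/(210\sqrt k)$.

### 4.1. A population with many routes

Choose signals $s,s',\beta_1,\dots,\beta_D$ and meanings $m,m',\alpha_1,\dots,\alpha_D$. For each pair $(i,j)$, define a deterministic behavior with the route
$$s\to\alpha_i\to\beta_j\leftrightarrow m'$$
and the further arcs
$$\alpha_{i'}\to s'\ \ (i'\ne i),\qquad \beta_{j'}\to m\ \ (j'\ne j),\qquad s'\to m\to s.$$
Any other signals point to $m$, and any other meanings point to $s$.

These $D^2$ behaviors are loop-free. By Lemma 2.2, their average $x^*$ is within $\eta$ of a population $x$ of $D^2$ agents, in the distance $\Delta$. Note that
$$x^*_{\alpha_i\beta_j}=1/D^2,\qquad\sum_jx^*_{\beta_jm'}=1.$$

Let $H$ consist of the chosen vertices other than $m'$. Call an arc with tail in $H$ *regular* if it is an arc of $x^*$, and *irregular* otherwise. The reverse of a regular arc inside $H$ is always irregular.

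For a language $\nu$ with behavior $y=x^\nu$, put
$$A(\nu)=\max_{i,j}y_{\alpha_i\beta_j},\qquad B(\nu)=\sum_jy_{\beta_jm'},$$
and let $E(\nu)$ be the sum of $y_{uv}$ over all irregular arcs. The next lemma shows that a speaker who avoids favoring any one route must deviate from the population in another way.

**Lemma 4.2.** *Every language satisfies $A+B+4E\ge2$.*

**Proof.** Delete all irregular arcs. Also delete each regular arc $u\to v$ inside $H$ for which $\nu(v)\le\nu(u)$. Such an arc has $y_{uv}\le y_{vu}$, and its reverse is irregular. The deleted entries therefore sum to at most $2E$.

Run the Markov chain $y$ from $s$ until it takes a deleted arc or reaches $m'$. Along the remaining arcs inside $H$ the marginal strictly increases, so no vertex is visited twice before the chain stops. Thus it reaches $m'$ along remaining arcs with probability at least $1-2E$.

Every regular path from $s$ to $m'$ without repeated vertices has the form $s\to\alpha_i\to\beta_j\to m'$. Hence
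$$1-2E\le\sum_{i,j}y_{s\alpha_i}\,y_{\alpha_i\beta_j}\,y_{\beta_jm'}\le AB.$$
It follows that $A+B\ge2\sqrt{AB}\ge2(1-2E)$. □

### 4.2. Proof of Theorem 4.1

Let $x'$ have $k$ dialects and put $\varepsilon=d(x^*,x')$. Denote averages over the dialects, with their frequencies, by bars. We estimate the three averages using (2).

For each dialect, choose an arc at which $A$ is attained. Then $\bar A$ is at most the total mass of $x'$ on the chosen arcs. There are at most $k$ such arcs, and they lie in the rows of $D$ meanings. Hence
$$\bar A\le k/D^2+2D\varepsilon.$$
The quantity $\bar B$ is a sum of $D$ entries in rows of signals, so $\bar B\le1+2D\varepsilon$.

Each of the $D+1$ meanings in $H$ has irregular mass at most $2\varepsilon$ in $x'$. The signals in $H$ have $3D+1$ regular arcs in total, each of which loses at most $2\varepsilon$. Therefore $\bar E\le(8D+4)\varepsilon$.

Averaging Lemma 4.2 gives
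$$2\le k/D^2+1+(36D+16)\varepsilon,$$
so $\varepsilon\ge(1-k/D^2)/(52D)$. Since $d(x,x^*)\le\eta$, the theorem follows. □

**Corollary 4.3.** *Let $K(n,\varepsilon)$ be the least $k$ such that every population on $n$ signals and $n$ meanings is within $\varepsilon$ of one with $k$ dialects. For either distance, $1\le n\le\infty$ and $0<\varepsilon\le1$,*
$$K(n,\varepsilon)=\Theta\big(\min\{n^2,\ 1/\varepsilon^2\}\big),$$
*with absolute constants. For finite $n\ge3$, exact representation satisfies*
$$(n-2)^2\le K(n,0)\le2n(n-1)+1.$$

**Proof.** For finite $n$, behaviors lie in an affine space of dimension $2n(n-1)$. The upper bounds follow from Carathéodory's theorem and Theorem 3.1.

For the lower bound, put $D=\min\{n-2,\lfloor1/(105\varepsilon)\rfloor\}$. If $D\ge1$, Theorem 4.1 with small $\eta$ gives $K>D^2/2$. Otherwise $\min\{n^2,1/\varepsilon^2\}\le105^2$, and $K\ge1$ suffices. For exact representation, take $D=n-2$ and $\eta<1/(52D^3)$. □

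## 5. Implications for learning and evolution

Let $x'$ be the population with $k$ dialects supplied by Theorem 3.1, and put $\varepsilon=3500/\sqrt k$.

### 5.1. Learning from a population

Suppose that signals pass through a noisy channel $T$, where $T_{st}$ is the probability that $s$ is heard as $t$. The intelligibility of an outsider $\nu$ with the population becomes
$$\frac12\sum_m\sigma_m\sum_{s,t}T_{st}\big(x_{ms}x^\nu_{tm}+x^\nu_{ms}x_{tm}\big).$$
This is again an average of expectations of $[0,1]$-valued functions under rows of $x$. It therefore changes by at most $\varepsilon$ when $x$ is replaced by $x'$.

Consequently, a language within $\delta$ of the best response to $x'$ is within $\delta+2\varepsilon$ of the best response to $x$. The same $k$ dialects serve for every world and every channel. A learner who models a community by a mixture of association matrices thus needs only $O(1/\varepsilon^2)$ components. This bounds the size of the model, and says nothing about the number of observations or the computation needed to fit it.

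### 5.2. Equilibria with few dialects

Fix a world $\sigma$. A population $x$ is a Nash equilibrium of the language game if $F_\sigma(x^\nu,x)\le F_\sigma(x,x)$ for every language $\nu$. Replacing one argument at a time, we have $|F_\sigma(x',x')-F_\sigma(x,x)|\le2\varepsilon$. At an equilibrium it follows that
$$F_\sigma(x^\nu,x')\le F_\sigma(x',x')+3\varepsilon\quad\text{for every }\nu.$$
Every equilibrium is therefore close to an approximate equilibrium with $O(1/\varepsilon^2)$ dialects. The corresponding bound for general games has an additional factor logarithmic in the number of pure strategies [12]. In the language game that factor is absent, and infinitely many signals and meanings are allowed.

## 6. Conclusions

We have determined, up to a constant factor, how many self-consistent speakers are needed in the worst case to reproduce a population. For exact reproduction, the number can be comparable to the number of signal–meaning pairs. For reproduction within $\varepsilon$, it stops growing with the vocabulary and has order $1/\varepsilon^2$.

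Average production and comprehension, measured to accuracy $\varepsilon$, can therefore never establish that a community contains more than $O(1/\varepsilon^2)$ dialects. They can establish that it contains that many, up to a constant factor. The dialects in such a description need not be spoken by any member of the community.

## Appendix A. Infinite matrices

Two difficulties arise for countable $V$. Mass can escape from a row in a limit, and an infinite path can prevent the weights in Lemma 2.2 from being summable. The following lemma deals with both.

**Lemma A.1.** *Proposition 3.2 holds for countable $V$, with $3434\sqrt k+2$ in place of $3434\sqrt k$.*

**Proof.** Truncate each row of $x$ to a finite support, losing mass at most $1/k$, and call the result $\tilde x$. Choose finite sets $\emptyset=U_0\subseteq U_1\subseteq\cdots$ with union $V$, such that every arc of $\tilde x$ starting in $U_j$ ends in $U_{j+1}$.

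Apply Proposition 3.2 to the restriction of $\tilde x$ to each $U_j$, and extend the resulting $k$ matrices by zeros. Along a subsequence they converge entrywise to matrices $y^1,\dots,y^k$, with $\sum_iy^i\le k\tilde x$. Each row of $\tilde x$ has finite support, so the row sums converge as well, and
$$\sum_i|y^i_u|\ge k|x_u|-1-3434\sqrt k.$$
A directed cycle of $y^i$ is present in all sufficiently late approximants. It is a mutual pair in each of them, and hence also in $y^i$.

Finally, in $y^i$ erase the rows indexed by $U_j\setminus U_{j-1}$ for every $j\ge1$ with $j\equiv i\pmod k$. Each vertex loses its row in only one of the $k$ matrices. For each such $j$, no arc of $y^i$ now leaves $U_j$. Every vertex therefore reaches only finitely many others, and the matrices are loop-free. □
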